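\documentclass[letterpaper]{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm,xspace,hyperref}

\newcommand{\llm}{\textsf{GenAI}\xspace}
\newcommand{\forum}{\textsf{Forum}\xspace}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\Via}{\mathrm{Via}}
\newcommand{\Gua}{\mathrm{Gua}}
\newcommand{\Top}{\mathsf{Top}}
\newcommand{\Bot}{\mathsf{Bot}}
\DeclareMathOperator{\logit}{logit}
\DeclareMathOperator{\val}{val}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\title{Can Generative AI Be Both Profitable and Beneficial?\\
A Sharp Computational Threshold in the Braess's Paradox Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Generative AI (GenAI) can leave its users worse off by draining the human forums it competes with. In Taitler and Ben-Porat's model of this paradox, we ask whether one can tell if some training scheme is both profitable and socially beneficial. The answer depends on $\kappa$, the users' sensitivity times the Lipschitz constant of the forum's network effect. First, for every $\kappa$, finite-horizon revenue can be maximized to any additive accuracy in polynomial time. Next, for $\kappa\le 4$, the entire revenue--welfare trade-off can be approximated in the same way. Finally, for every fixed $\kappa>4$, deciding whether a profitable and beneficial scheme exists is NP-hard over a finite horizon and undecidable in the long run, even with a constant gap. Unless P${}={}$NP, the best error achievable in polynomial time is of order $\sqrt{\kappa-4}$ as $\kappa\downarrow4$. The undecidability result uses weakly decreasing utilities, while NP-hardness also holds for strictly decreasing ones.
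\end{abstract}

\section{Introduction}

A question put to a chatbot is often a question that a forum such as Stack Overflow never receives. Forums depend on participation, so each departure makes them less useful to those who stay. Once the forum is weak, the chatbot's provider can save on retraining without losing its users. Taitler and Ben-Porat~\cite{TB24} modeled this process and found an analog of Braess's paradox: under the provider's revenue-maximizing training scheme, users may be worse off than in a world with the forum alone.

The natural response is to regulate training. A regulator then needs to know whether the goal is attainable, since a rule that protects users but makes the provider lose money will not last. This leads to our research question: \emph{given a complete description of the market, can one determine whether some training scheme is both profitable and socially beneficial?}

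The results of~\cite{TB24} leave this open. Their revenue-maximization algorithm and their error bounds for the regulator both require $\beta L<16/7$, where $\beta$ is the users' sensitivity and $L$ is the Lipschitz constant of the forum's network effect. The authors suspect that the restriction is an artifact of their proofs. It excludes the markets with tipping points, where lock-in is the greatest concern.

\paragraph{Our contribution}
We show that the restriction can be removed entirely for the provider, but not for the regulator. For the regulator the boundary is $\beta L=4$, and beyond it the long-run question has no algorithm at all.

The \emph{viability} of a market is the largest margin by which one scheme can make both average revenue and average welfare gain positive. Let $m(\kappa)$ be the largest root of $m=\tanh(\kappa m/4)$. This is the spontaneous magnetization of the Curie--Weiss model, and it vanishes exactly when $\kappa\le4$.

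\begin{theorem}[A computational threshold at $\beta L=4$]\label{thm:main}
Fix $\kappa$. Consider instances with $\beta L\le\kappa$ whose utilities are weakly decreasing, normalized and efficiently computable, as in Section~\ref{sec:model}. For the infinite horizon, assume that \llm's quality is eventually constant in the time since training.
\begin{enumerate}
\item For every $\kappa$, finite-horizon revenue can be maximized within any $\varepsilon>0$ in polynomial time.
\item If $\kappa\le4$, viability can be computed within any $\varepsilon>0$ in polynomial time, for finite and infinite horizons.
\item If $\kappa>4$, viability can be computed within $4m(\kappa)+\varepsilon$ in polynomial time. Achieving an error below $m(\kappa)/4000$ is NP-hard for finite horizons, and impossible for any algorithm for the infinite horizon.
\end{enumerate}
\end{theorem}

First, we solve the provider's problem (Theorem~\ref{thm:revenue}). The provider always prefers more users, and this monotonicity can replace the contraction argument of~\cite{TB24}.

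Secondly, we give the regulator an algorithm for the whole revenue--welfare trade-off (Theorem~\ref{thm:tradeoff}). It rests on an averaged stability bound that holds for all parameters, including the critical value.

Thirdly, and as our main result, we prove the matching lower bound (Theorem~\ref{thm:hard}). The regulator needs the provider to have enough users to break even, but not so many that the forum suffers. We build markets in which this forces the provider to stay near a tipping point, and in which staying there amounts to running an arbitrary program. At $\beta L=6$, the same construction shows that it is undecidable whether a cap on the time between trainings guarantees long-run social benefit (Theorem~\ref{thm:mandate}). Such caps are the instrument proposed in~\cite{TB24}. These are worst-case results for specially designed network effects. Over finite horizons, we show that the difficulty disappears if the regulator can monitor the market and redirect an arbitrarily small fraction of users (Proposition~\ref{prop:steer}).

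\subsection{Related Work}

Besides~\cite{TB24}, the closest work is its sequel on selective response~\cite{TB25}. That paper studies a different model, in which the state is accumulated data and the forum has no network effect. It approximates welfare-constrained revenue by dynamic programming, assuming that $\beta$ times the Lipschitz constant of the learning curve is at most $4$. Our finite-horizon algorithm for the regulator is in the same spirit. Other work considers competition between human and AI creators~\cite{Yao24}, cooperation between language models and forums~\cite{FZB26}, and welfare losses from model collapse~\cite{BAP26}. We know of no earlier hardness result for the model of~\cite{TB24}.

As a dynamical threshold, the value $4$ is classical. It marks the onset of multiple equilibria in logit choice with social interactions~\cite{BD01}, which is the Curie--Weiss transition~\cite{Ell85}. Our contribution is that it is also a computational threshold for control. This parallels the results of Weitz~\cite{Wei06} and Sly~\cite{Sly10} on approximate counting, although our state is a single number and the proofs are unrelated.

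Undecidability is a familiar theme in control~\cite{BT00}. Kurganskyy, Potapov and Sancho-Caparrini~\cite{KPS08} simulated counter machines by one-dimensional piecewise rational maps, and we adapt their device of copying a counter before counting it down. Our market is far more constrained than their maps. Its transitions are continuous and monotone, differ only by a shift in log-odds, and expand by a factor arbitrarily close to one. Moreover, the provider is free to deviate from the simulation. Handling these constraints is the main technical step. One part of it uses $p$-adic valuations, which were applied to reachability in~\cite{BKP18}.

Our revenue algorithm uses the rounding-and-dominance method from knapsack approximation~\cite{IK75,Woe00}. Proposition~\ref{prop:steer} draws on two known ideas: small perturbations can restore decidability~\cite{AB01}, and small feedback can stabilize unstable orbits~\cite{OGY90}.

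\section{Model}\label{sec:model}

\paragraph{The ecosystem}
We use the model of~\cite{TB24}. In each round $t$, a proportion $p_t$ of the users consults \llm and the rest consult \forum. A \emph{training scheme} is a binary sequence $\bx=(x_1,x_2,\dots)$ with $x_1=1$, where $x_t=1$ means that \llm trains in round $t$. The \emph{age} $\gamma_t=t-\max\{i\le t:x_i=1\}$ is the time since the last training.

\paragraph{User behavior}
Users get utility $R^c(\gamma_t)$ from \llm and $R^s(p_t)$ from \forum. Let $\sigma(z)=1/(1+e^{-z})$, and let $\logit=\sigma^{-1}$ denote log-odds. The proportion $p_1$ is given, and
\[
p_{t+1}=f_{\gamma_t}(p_t),\qquad f_\gamma(p)=\sigma\big(\beta(R^c(\gamma)-R^s(p))\big).
\]

\paragraph{Revenue and welfare}
In round $t$, \llm's revenue and the users' \emph{welfare gain} over a world without \llm are
\[
v_t=rp_t-c_m-x_tc_{train},\qquad
w_t=p_tR^c(\gamma_t)+(1-p_t)R^s(p_t)-R^s(0).
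\]
Let $V_T(\bx)$ and $W_T(\bx)$ be their averages over the first $T$ rounds, and let $V_\infty$ and $W_\infty$ be the lower limits of these averages. A scheme is \emph{profitable} if $V_T\ge0$ and \emph{socially beneficial} if $W_T\ge0$. For finite $T$, its \emph{outcome} is the pair $(V_T,W_T)$. For $T=\infty$, its outcomes are the accumulation points of these pairs. We compare outcomes in the maximum norm.

\begin{definition}[Viability and mandates]
A scheme \emph{obeys the mandate} $\Delta\in\{1,2,\dots,\infty\}$ if $\gamma_t<\Delta$ in all rounds. The \emph{viability} of an instance and the \emph{guarantee} of a mandate are
\[
\Via_T=\sup_{\bx}\min\{V_T(\bx),W_T(\bx)\},\qquad
\Gua_T(\Delta)=\inf_{\bx\text{ obeys }\Delta}W_T(\bx).
\]
\end{definition}

If $\Via_T<0$, no rule on training can make \llm both profitable and socially beneficial. A mandate ensures social benefit whatever \llm does if and only if $\Gua_T(\Delta)\ge0$.

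\paragraph{Assumptions}
Both utilities are weakly decreasing, and $R^s$ is $L$-Lipschitz. As in~\cite{TB24},
\begin{equation}\label{eq:assume}
R^c(\gamma)<R^s(0)<R^c(0)\quad\text{for some }\gamma .
\end{equation}
We choose units of money and utility so that $r,c_m,c_{train},L$ and all utilities lie in $[0,1]$. This does not change $\beta L$. Throughout, $\kappa$ is an upper bound on $\beta L$, and $\Lambda=\max\{1,\kappa/4\}$.

\paragraph{Computation}
The numbers $r,c_m,c_{train},\beta,L$ are rational, and a finite horizon is written in unary. Our algorithms assume that $p_1$, $R^c$ and $R^s$ can be evaluated in time polynomial in the description length and the number of bits requested. When $T=\infty$, we assume that $R^c$ is constant from some age $K$ on, with $K$ given in unary.

Our lower bounds use \emph{explicit} instances. In these, $\logit p_1$ is rational, $R^c$ is a finite list of rationals whose last entry repeats, and $R^s$ is a continuous piecewise rational function of $\logit p$, with finitely many pieces and rational data.

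\begin{example}\label{ex:tipping}
Let $R^s(p)=1-p$ and $\beta=\kappa$, and imagine that \llm's quality is frozen at $1/2$. A proportion $p$ is stationary when $2p-1=\tanh(\kappa(2p-1)/4)$. For $\kappa\le4$, the only solution is $p=1/2$. For $\kappa>4$, this solution becomes a tipping point between the stable proportions $(1\pm m(\kappa))/2$. In that case $\kappa/4=\operatorname{artanh}(m)/m=1+m^2/3+m^4/5+\cdots$, so
\begin{equation}\label{eq:m}
0<m(\kappa)\le\min\Big\{1,\tfrac12\sqrt{3(\kappa-4)}\Big\},
\end{equation}
and the upper bound is asymptotically exact as $\kappa\downarrow4$.
\end{example}

\section{\llm's Revenue Maximization}\label{sec:revenue}

We begin with the provider. The algorithm of~\cite{TB24} rounds proportions to a grid, so it needs dynamics that damp rounding errors. Rounding the revenue instead removes this need.

\begin{theorem}\label{thm:revenue}
For every instance, finite horizon $T$ and $\varepsilon\in(0,1)$, one can compute a scheme $\bx$ with
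\[
V_T(\bx)\ge\max_{\bx'}V_T(\bx')-\varepsilon r
\]
in polynomial time. The algorithm evaluates the functions $f_\gamma$ at $O(T^3/\varepsilon)$ points, each to $O(T\log(2+\kappa)+\log(1/\varepsilon))$ bits.
\end{theorem}

\begin{proof}[Proof sketch]
Among partial schemes with the same age and the same rounded revenue, keep only one with the largest proportion. Monotonicity ensures that it does at least as well under every continuation. Numerical errors may grow exponentially, but this only affects the number of bits stored. Full proofs of all results are in the appendix.
\end{proof}

For the same accuracy, the number of evaluations matches that of~\cite[Proposition~1]{TB24}, which assumes $\beta L<16/7$. The argument does not extend to the regulator, because a larger proportion can lower welfare.

\section{Tools for the Regulator}\label{sec:tools}

In this section we give guarantees for all $\kappa$. Their errors can be made arbitrarily small when $\kappa\le4$.

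\subsection{Bounding the Effect of Unknown Proportions}

\begin{lemma}[Averaged stability]\label{lem:stable}
Fix a sequence of ages. Let $p_t,\tilde p_t\in[0,1]$ satisfy $p_{t+1}=f_{\gamma_t}(p_t)$ and $|\tilde p_{t+1}-f_{\gamma_t}(\tilde p_t)|\le\delta$. Then
\[
\frac1T\sum_{t=1}^T|p_t-\tilde p_t|\le m(\kappa)+\Big(6\delta+\frac{6|p_1-\tilde p_1|}{T}\Big)^{1/3}.
\]
\end{lemma}

Since $w_t$ is $2$-Lipschitz in $p_t$, we obtain the following.

\begin{corollary}\label{cor:log}
Changing $p_1$ arbitrarily changes $W_T(\bx)$ by at most $2m(\kappa)+2(6/T)^{1/3}$.
\end{corollary}

For $\kappa\le4$, a regulator who knows the utilities and $\beta$ and sees the training times can therefore simulate the market from any initial proportion. The sign of the simulated welfare gain is a necessary and sufficient test of social benefit, up to a margin that vanishes as $T$ grows. No estimate of the proportions is needed. For every $\kappa>4$, such a test can fail even with an arbitrarily accurate estimate of $p_1$ (Remark~\ref{rem:log}).

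\subsection{Computing the Revenue--Welfare Trade-off}

\begin{theorem}\label{thm:tradeoff}
Given an instance, a mandate $\Delta$, a horizon $T\le\infty$ and $\varepsilon\in(0,1)$, one can compute a list of schemes obeying $\Delta$, each with an estimated outcome, such that:
\begin{enumerate}
\item[(i)] every outcome of a listed scheme is within $4m(\kappa)+\varepsilon$ of its estimate;
\item[(ii)] every outcome of every scheme obeying $\Delta$ is within $4m(\kappa)+\varepsilon$ of some listed estimate.
\end{enumerate}
The running time is polynomial in the description length, $\kappa$, $1/\varepsilon$ and $T$. For $T=\infty$, the listed schemes are periodic and $K$ replaces $T$ in the running time.
\end{theorem}

Scanning the list gives $\Via_T$ (take $\Delta=\infty$) and $\Gua_T(\Delta)$ within $4m(\kappa)+\varepsilon$. For $\kappa\le4$, it also maximizes revenue subject to social benefit, with an arbitrarily small loss in both quantities.

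\subsection{Noisy Estimates and Small Interventions}

Suppose that in each round the regulator observes the proportion with small error and may then move a few users between the platforms, for example by referrals. The resulting proportion determines the round's payoffs and the next round's choices. We call this \emph{steering}.

\begin{proposition}\label{prop:steer}
Let $T$ be finite. Suppose the regulator may move an $\varepsilon$ fraction of the users in each round, and observes proportions with error at most $\varepsilon/(6\Lambda)$. Then, for every $\kappa$, Theorem~\ref{thm:tradeoff} holds with error $\varepsilon$ in both parts, provided that the listed schemes in part~(i) are run with steering.
\end{proposition}

\section{The Limits of Regulation}\label{sec:limits}

We now show that without steering, the term $m(\kappa)$ in Theorem~\ref{thm:tradeoff} is necessary up to a constant factor. Together with Theorems~\ref{thm:revenue} and~\ref{thm:tradeoff}, the next result proves Theorem~\ref{thm:main}.

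\begin{theorem}\label{thm:hard}
Fix any $\kappa>4$. For explicit instances with $\beta L\le\kappa$, distinguishing
\[
\Via_T\ge \frac{m(\kappa)}{4000}\qquad\text{from}\qquad\Via_T\le-\frac{m(\kappa)}{4000}
\]
is NP-hard when $T$ is finite and part of the input. For $T=\infty$ it is undecidable, even when every parameter other than $p_1$ is fixed.
\end{theorem}

\begin{proof}[Proof sketch]
We build a market with a tipping point and two regions of lock-in. The upper region is socially harmful and the lower one is unprofitable. Both goals are met near the tipping point.

Slightly above the tipping point, a fresh model steadily gains users. \llm can give them back only by letting its model go stale, and after retraining it must wait many rounds before doing so again. This makes the timing rigid. Acting early leads to the lower region, and acting late leads to the upper one.

Acting at the right moment leaves a tiny distance from the tipping point, which then grows back to its former scale. We encode the state of a program in this distance. Different instructions write their outputs at different tiny scales, ordered so that the market's transition stays monotone. Regrowth erases the difference in scale, so the program itself need not be monotone. An arithmetic lemma shows that \llm has no way to remain near the tipping point other than to follow the program. Hence both goals can be met indefinitely if and only if the program can avoid halting.
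\end{proof}

Placing the tipping point elsewhere makes its neighborhood harmful and both regions of lock-in beneficial. This gives the corresponding result for mandates.

\begin{theorem}\label{thm:mandate}
There are constants $\Delta\in\mathbb N$ and $\varepsilon_1>0$ with the following property. For explicit instances with $\beta L\le6$, distinguishing $\Gua_T(\Delta)\le-\varepsilon_1$ from $\Gua_T(\Delta)\ge\varepsilon_1$ is NP-hard for finite horizons and undecidable for $T=\infty$.
\end{theorem}

Thus no computable condition is, in general, both necessary and sufficient for a mandate to ensure long-run social benefit. In our constructions $R^c$ is a step function, and $R^s$ has corners and flat parts. For finite horizons, these features are inessential.

\begin{proposition}\label{prop:strict}
With the gaps halved, the NP-hardness statements of Theorems~\ref{thm:hard} and~\ref{thm:mandate} hold for efficiently computable instances in which $R^c$ and $R^s$ are strictly decreasing and $R^s$ is continuously differentiable.
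\end{proposition}

\section{Discussion and Future Work}

The provider and the regulator face the same dynamics but very different computational problems. Over a finite horizon, the provider can approximately optimize for any strength of network effects. The regulator can approximate viability arbitrarily well in every market with $\beta L\le4$, and no larger bound suffices unless P${}={}$NP. Proposition~\ref{prop:steer} suggests a practical lesson: in markets that can tip, monitoring with small corrections can achieve what planning in advance cannot.

Several questions remain. We have not determined the complexity of evaluating mandates for $4<\kappa<6$. We do not know whether undecidability just above $4$ persists when $R^c$ is strictly decreasing. Finally, our hard instances use intricate network effects, and special families such as linear $R^s$ may remain tractable beyond the threshold.

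\appendix

\section{Properties of the Transition Functions}

Each $f_\gamma$ is nondecreasing, because $R^s$ is nonincreasing. For $u\ge0$, the increment $\sigma(z+u)-\sigma(z)$ is largest at $z=-u/2$, where it equals $\tanh(u/4)$. Hence
\begin{equation}\label{eq:tanh}
|f_\gamma(p)-f_\gamma(p')|\le\tanh\big(\kappa|p-p'|/4\big)\le\Lambda|p-p'|.
\end{equation}
At a fixed age, the welfare gains at proportions $p$ and $p'$ differ by
\[
(p-p')\big(R^c(\gamma)-R^s(p)\big)+(1-p')\big(R^s(p)-R^s(p')\big).
\]
So $(v_t,w_t)$ is $2$-Lipschitz in $p_t$. Both coordinates lie in $[-2,1]$.

\section{Proofs Omitted from Section~\ref{sec:revenue}}

\begin{proof}[Proof of Theorem~\ref{thm:revenue}]
If $r=0$, never retraining is optimal. Otherwise put $c=c_{train}/r$ and $J(\bx)=\sum_{t=2}^T(p_t-cx_t)$. Then $V_T$ equals $rJ/T$ plus a constant. Let $\bx^*$ be optimal, with proportions $p_t^*$. Never retraining gives $J\ge0$, so $c\sum_{t\ge2}x^*_t\le T$. Put $\zeta=\varepsilon/2$ and $\delta=\zeta/(T\Lambda^T)$.

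\emph{The algorithm.} A label in round $t$ consists of a $t$-round scheme, its current age $\gamma$, an integer score $S$ and a number $q\in[0,1]$. The initial label has age $0$, score $0$ and $q\in[p_1-\delta,p_1]$. To extend a label by $x_{t+1}\in\{0,1\}$, compute a nonnegative $q'\in[f_\gamma(q)-\delta,f_\gamma(q)]$, update the age, and add $\lfloor(q'-cx_{t+1})/\zeta\rfloor$ to the score. Discard labels with $\zeta S<-2T$. Among labels with the same age and score, keep one with the largest $q$. In round $T$, return a scheme with the highest score. There are $O(T^2/\varepsilon)$ labels per round, which gives the stated complexity.

\emph{Correctness.} By induction and monotonicity, $q$ never exceeds the true proportion under the label's scheme. The returned scheme therefore has $J\ge\zeta S$.

We claim that in each round $t$, some kept label has the same age as $\bx^*$ and satisfies
\[
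q\ge p^*_t-t\Lambda^t\delta,\qquad \zeta S\ge\sum_{i=2}^t(p_i^*-cx_i^*-2\zeta).
\]
This holds for $t=1$. Extend such a label by $x^*_{t+1}$. Monotonicity and~\eqref{eq:tanh} give
\[
q'\ge p^*_{t+1}-t\Lambda^{t+1}\delta-\delta\ge p^*_{t+1}-(t+1)\Lambda^{t+1}\delta\ge p^*_{t+1}-\zeta .
\]
Rounding the score loses at most another $\zeta$, so the second inequality is preserved. Its right-hand side is at least $-T-2\zeta T\ge-2T$, so the extension is not discarded. If it is replaced, the replacement has the same age and score and at least as large a $q$. This proves the claim. At $t=T$ it gives $J\ge J(\bx^*)-\varepsilon T$.
\end{proof}

\section{Proofs Omitted from Section~\ref{sec:tools}}

Throughout this section, $m=m(\kappa)$.

\begin{proof}[Proof of Lemma~\ref{lem:stable}]
Put $b=\kappa/4$. We first show that
\begin{equation}\label{eq:shift}
\tanh(b(m+u))\le m+\tanh u\qquad\text{for }u\ge0.
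\end{equation}
This is clear if $b\le1$, since then $m=0$. Let $b>1$. The concave function $u\mapsto\tanh(bu)$ fixes $0$ and $m$, so its derivative $b(1-m^2)$ at $m$ is at most $1$. Concavity also gives $\tanh(bu)\le b\tanh u$. By the addition formula,
\[
\tanh(b(m+u))-m=\frac{(1-m^2)\tanh(bu)}{1+m\tanh(bu)}\le b(1-m^2)\tanh u\le\tanh u .
\]

Let $\bar d$ be the average of $|p_t-\tilde p_t|$, and let $\delta'=\delta+|p_1-\tilde p_1|/T$. By~\eqref{eq:tanh}, $|p_{t+1}-\tilde p_{t+1}|\le\tanh(b|p_t-\tilde p_t|)+\delta$. Summing and applying Jensen's inequality gives $\bar d\le\tanh(b\bar d)+\delta'$. If $\bar d=m+u$ with $u\in(0,1]$, then~\eqref{eq:shift} yields
\[
\delta'\ge u-\tanh u=\int_0^u\tanh^2 z\,dz\ge\frac{\tanh^2 1}{3}\,u^3\ge\frac{u^3}6. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tradeoff}]
\emph{Step 1: Finite horizons.} Let $1/\delta$ be an integer and consider the grid $\{0,\delta,\dots,1\}$. Fix a grid point $\tilde p_1$ within $\delta$ of $p_1$. At each grid point and age, compute an approximation $\hat f_\gamma$ of $f_\gamma$ with error at most $\delta$. Also approximate the revenue and welfare gain there by multiples of $\delta$, with error at most $\delta$.

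A \emph{plan} is a scheme obeying $\Delta$ together with grid points $\tilde p_1,\dots,\tilde p_T$ such that
\[
|\tilde p_{t+1}-\hat f_{\gamma_t}(\tilde p_t)|\le(\Lambda+2)\delta .
\]
Its estimate is the average of its approximate payoffs. Dynamic programming over the round, the age, the grid point and the two accumulated payoffs finds one plan for every attainable estimate. The number of states is polynomial in $T$ and $1/\delta$. We output the schemes and estimates of these plans.

By~\eqref{eq:tanh}, rounding the true proportions of any scheme obeying $\Delta$ gives a plan. Its estimate is within $3\delta$ of the scheme's outcome, which gives~(ii). Conversely, a plan satisfies the hypothesis of Lemma~\ref{lem:stable} with $(\Lambda+3)\delta$ in place of $\delta$. So the true outcome of its scheme is within $2m+O((\Lambda\delta)^{1/3})$ of its estimate. Taking $\delta$ to be a small enough multiple of $\varepsilon^3/\Lambda$ gives~(i).

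\emph{Step 2: The infinite horizon.} Choose integers $B\ge2K$ and $n$. Run Step~1 with horizon $nB$ and repeat each listed scheme periodically. Every period begins with training, so all periods have the same ages and the mandate is obeyed. Applying Lemma~\ref{lem:stable} to each period gives~(i) with error $2m+O((\Lambda\delta+1/B)^{1/3})$.

For~(ii), let $\mathcal O$ be the set of outcomes of $B$-round schemes obeying $\Delta$. Cut an infinite scheme obeying $\Delta$ into blocks of length $B$. Setting a block's first entry to $1$ gives a $B$-round scheme obeying $\Delta$. After the first $K$ rounds, it has the same values of $R^c$, and hence the same transition functions, as the block. By Lemma~\ref{lem:stable} on the remaining rounds, the block's average payoff is within $2m+O(K/B+B^{-1/3})$ of $\mathcal O$. Every outcome of the infinite scheme is therefore within this distance of the convex hull of $\mathcal O$.

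By Carath\'eodory's theorem, a point of this hull is a convex combination of three points of $\mathcal O$. Round the weights to multiples of $1/n$ that sum to $1$, and concatenate the corresponding schemes with these multiplicities. The result is an $nB$-round scheme obeying $\Delta$. By Lemma~\ref{lem:stable} on each block, its outcome is within $2m+O(B^{-1/3}+1/n)$ of the given point. By Step~1, that outcome is within $3\delta$ of a listed estimate. Choosing $B=O(K/\varepsilon+\varepsilon^{-3})$ and $n=O(1/\varepsilon)$ large enough completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:steer}]
Put $\delta_0=\varepsilon/(6\Lambda)$, and use the plans of Step~1 with $\delta=1/\lceil1/\delta_0\rceil$. Part~(ii) holds with error $3\delta\le\varepsilon$. To carry out a plan, the regulator shifts the proportion by $\tilde p_t$ minus the observed value, truncating the result to $[0,1]$. The new proportion is within $\delta_0$ of $\tilde p_t$. The realized outcome is thus within $2\delta_0+\delta\le\varepsilon$ of the estimate. By~\eqref{eq:tanh}, the users' next choice is within $\Lambda\delta_0+(\Lambda+3)\delta$ of $\tilde p_{t+1}$. Including observation error, every shift is at most $(2\Lambda+4)\delta_0\le\varepsilon$.
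\end{proof}

\section{Proofs Omitted from Section~\ref{sec:limits}}

We first describe a simple class of programs. We then simulate them by a one-dimensional system driven by the age, and finally realize that system as a market.

\subsection{Programs}

A \emph{program} has a rational start value $\xi_1\in[0,1]$. For each bit $b\in\{0,1\}$, it has finitely many disjoint closed subintervals of $[0,1]$ with rational endpoints, called \emph{$b$-guards}. A guard may be a single point. Each guard carries an instruction, which is either \emph{halt} or a nondecreasing rational function $\varphi$, with rational coefficients, from the guard into $[0,1]$.

A step from the value $\xi$ consists of choosing a bit $b$ and applying the instruction of the $b$-guard that contains $\xi$. We require this guard to exist for both bits at every reachable value. Let $G$ be the number of guards. A program comes with an integer $\Gamma\ge2$ that bounds the Lipschitz constants of its instructions and the reciprocal distances between distinct guards of the same bit.

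We use two standard facts. Subset Sum is NP-hard~\cite{Kar72}. There is a fixed two-counter machine, with increments, zero tests and decrements of positive counters, for which halting from given initial counters is undecidable~\cite{Min67}.

\begin{lemma}\label{lem:programs}
\begin{enumerate}
\item[(a)] A Subset Sum instance with $\ell$ items can be converted in polynomial time into a program whose functions are affine. If the instance is solvable, the program has an infinite run. Otherwise, every run halts within $\ell+1$ steps.
\item[(b)] There is a fixed set of guards and instructions, identical for both bits, for which halting is undecidable over a computable family of valid start values.
\end{enumerate}
\end{lemma}

\begin{proof}
We may use modes $q\in\{1,\dots,Q\}$ and a register $\tau\in[0,1]$, encoded as $\xi=(2q+\tau)/(2Q+1)$. The encoding preserves Lipschitz constants and keeps distinct modes at distance at least $1/(2Q+1)$.

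(a) Let the items be positive integers $\alpha_1,\dots,\alpha_\ell$ with sum $\Sigma$, and let the target satisfy $0<\alpha<\Sigma$. Start in mode $1$ with $\tau=0$. In mode $i\le\ell$, bit $0$ keeps $\tau$, and bit $1$ adds $\alpha_i/\Sigma$ on the guard $[0,1-\alpha_i/\Sigma]$. Both move to mode $i+1$. In mode $\ell+1$, both bits do nothing on $\{\alpha/\Sigma\}$, and halt on $[0,(\alpha-1)/\Sigma]$ and $[(\alpha+1)/\Sigma,1]$. Here $G=O(\ell)$ and $\Gamma=O(\ell\Sigma)$.

(b) Represent counters $(c_1,c_2)$ by $\tau=1/X$, where $X=2^{c_1}3^{c_2}$. Increments are $\tau/2$ and $\tau/3$. Decrements are $2\tau$ on $[0,1/2]$ and $3\tau$ on $[0,1/3]$. For zero tests it suffices to compute $X\bmod6$ in the mode. Use the increasing functions
\[
\varphi_1(\tau)=\frac{2\tau}{2+4\tau-\tau^2}\ \text{ on }[0,1],\qquad
\varphi_2(\tau)=\frac{\tau}{1-\tau}\ \text{ on }[0,\tfrac25],\qquad
\varphi_3(\tau)=4-\frac2\tau\ \text{ on }[\tfrac12,\tfrac23],
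\]
all of which map into $[0,1]$. After $\varphi_1$, we have $1/\tau=X+2-1/(2X)$. Each application of $\varphi_2$ decreases $1/\tau$ by one. Apply it while $\tau\le2/5$, counting modulo $6$. This takes exactly $X$ steps and ends with $1/\tau=2-1/(2X)\in[3/2,2)$. Then $\varphi_3$ applies and restores $\tau=1/X$.
\end{proof}

\subsection{Simulating a Program Near a Tipping Point}

Fix integers $N\ge20$ and $M\ge100N$, and put
\[
\lambda=1+\frac1N,\qquad \Top=[M,\infty),\qquad\Bot=(-\infty,-\lambda M].
\]
In this subsection, implicit constants depend only on $N$ and $M$.

\begin{lemma}[Simulation]\label{lem:sim}
There are an integer $k\ge1$ and a rational $D\in(\lambda,2)$ with the following property. From any program one can compute, in polynomial time, a rational $y_1\in[0,3]$ and a nondecreasing, $\lambda^2$-Lipschitz, piecewise rational function $H$, with $H(0)=0$ and $H(y)=\pm\lambda M$ for $\pm y\ge M$. The function $H$ does not depend on the start value, and it is piecewise affine if the program's functions are affine. For any $K\ge k+2$ and $d_\infty\ge2\lambda M$, the system
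\begin{equation}\label{eq:system}
y_{t+1}=H(y_t)-d(\gamma_t),\qquad
d(\gamma)=\begin{cases}0&\gamma<k,\\ \lambda&\gamma=k,\\ D&k<\gamma<K,\\ d_\infty&\gamma\ge K,\end{cases}
\end{equation}
satisfies the following.
\begin{enumerate}
\item[(a)] If the program has an infinite run, some scheme obeying the mandate $k+2$ keeps $y_t\in[0,3]$ for all $t$.
\item[(b)] If every run halts within $S\ge1$ steps, every scheme reaches $\Top\cup\Bot$ by round $T_0=O(S(G+\log\Gamma))$.
\item[(c)] $\Bot$ is never left. $\Top$ is left only after a round of age at least $K$, and then the next state is in $\Bot$.
\end{enumerate}
\end{lemma}

The following arithmetic fact will rule out unintended strategies. Put $\eta=1/(N(N+1))$. For integers $j,i\ge0$, define
\[
A_j(\omega)=\lambda^j(\lambda+\omega)-\lambda,\qquad
g_{j,i}(\omega,\omega_0)=A_j(\omega)-(N+1)A_N(\omega_0)(1-\lambda^{-i}).
\]
Call the pairs $(j,i)=(0,0)$ and $(j,i)=(N,1)$ \emph{legal}.

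\begin{lemma}\label{lem:arith}
There is a rational $\theta\in(0,\eta/7]$ such that $|g_{j,i}(\omega,\omega_0)|\ge\theta$ for all $\omega,\omega_0\in[0,\theta]$ and all pairs $(j,i)$ that are not legal.
\end{lemma}

\begin{proof}
First let $\omega=\omega_0=0$, and also allow $i=\infty$, with $\lambda^{-\infty}=0$. We show that only legal pairs give $g_{j,i}=0$. If $j=0$ or $i=0$, then $g_{j,i}=0$ exactly when both are zero.

Let $j,i\ge1$, and let $\val$ be the valuation at a prime dividing $N$. Then $\val(\lambda)<0$, so
\[
\val(A_j(0))=\val(\lambda^{j+1}-\lambda)=(j+1)\val(\lambda),\qquad \val(N+1)=\val(1-\lambda^{-i})=0 .
\]
Thus $g_{j,i}=0$ forces $j=N$. It then forces $(N+1)(1-\lambda^{-i})=1$, which means $i=1$.

For all large $j$, we have $g_{j,i}\ge1$ for every $i$ and all $\omega,\omega_0\in[0,1]$. For each of the finitely many other $j$, the values $g_{j,i}(0,0)$ at pairs that are not legal are nonzero and have a nonzero limit as $i\to\infty$. They are therefore bounded away from zero. For these $j$, the function $g_{j,i}$ is Lipschitz in $(\omega,\omega_0)$, uniformly in $i$. Any small enough $\theta$ works.
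\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sim}]
\emph{Step 1: Constants.} We have $\lambda-(1+\eta)=1/(N+1)$, so $\mu=\lambda/(1+\eta)>1$. Take $\theta$ from Lemma~\ref{lem:arith}, choose $k$ with $\mu^k\theta\ge M$, and put
\[
n=k+N+1,\qquad \omega_0=\tfrac{2\eta}7\lambda^{-n},\qquad D=\lambda A_N(\omega_0).
\]
Since $\lambda^{-n}\le\theta/M$, we have $2\lambda^{-n}\le\theta$ and $\omega_0\le\theta/2$. Since $2.5<\lambda^N<2.72$, $\lambda\le1.05$ and $\theta<0.001$, we have
\begin{equation}\label{eq:D}
1.5\lambda\le A_N(\omega)<2\quad\text{for }\omega\in[0,\theta],\qquad 1.5\lambda^2\le D<2 .
\end{equation}

\emph{Step 2: Encoding the program.} For $b\in\{0,1,2\}$ and $\xi\in[0,1]$, let
\[
P_b(\xi)=1+\frac{\eta(2b+1+\xi)}7 .
\]
The point $P_2(\xi)$ represents the value $\xi$ before a bit is chosen. The points $P_0(\xi)$ and $P_1(\xi)$ represent it after the choice, and $1+\eta$ represents halting.

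List the images under $P_b$ of the $b$-guards, for $b\in\{0,1\}$, from left to right as $I_1,\dots,I_G$. Let $n'$ be the least integer with $n'\ge n$ and
\[
2\lambda^{-n'}\le\min\{\omega_0/2,\ \eta/(7\Gamma)\}.
\]
Then $n'=O(\log\Gamma)$. Put $n_l=n'+G-l$. Define $E:[1,1+\eta]\to[0,\theta]$ by $E(1)=0$, $E(1+\eta)=\theta$, and
\begin{align*}
E(P_2(\xi))&=\lambda^{-n}P_1(\xi)&&\text{for }\xi\in[0,1],\\
E(P_b(\xi))&=\lambda^{-n_l}P_2(\varphi(\xi))&&\text{on }I_l,\text{ if its instruction is }\varphi,\\
E(P_b(\xi))&=\lambda^{-n_l}(1+\eta)&&\text{on }I_l,\text{ if its instruction is halt}.
\end{align*}
Interpolate linearly elsewhere.

We check that $E$ is nondecreasing. It is so on each specified interval. Its values on $I_l$ lie in $\lambda^{-n_l}[1,1+\eta]$, and these ranges increase with $l$ because $1+\eta<\lambda$. All of them lie below $\omega_0/2$, while the values on $P_2([0,1])$ lie between $\omega_0$ and $\theta$.

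We check that $E$ is $1$-Lipschitz. Its slope is at most $\lambda^{-n'}\Gamma\le1$ on each $I_l$, and is $\lambda^{-n}$ on $P_2([0,1])$. Consecutive intervals $I_l$ are at least $\eta/(7\Gamma)$ apart, and $E$ rises by at most $2\lambda^{-n'}$ between them. The other three gaps have length at least $\eta/7\ge\theta$.

Now define
\[
H(y)=\begin{cases}
\lambda y& y\in[-M,1]\cup[\lambda,M],\\
\lambda+E(y)&y\in[1,1+\eta].
\end{cases}
\]
Interpolate linearly on $[1+\eta,\lambda]$, and extend by constants outside $[-M,M]$. The slope on $[1+\eta,\lambda]$ is $(N+1)(\lambda^2-\lambda-\theta)\in(0,\lambda^2)$. So $H$ has the stated form. Also,
\begin{equation}\label{eq:growth}
H(y)\ge\mu y\qquad\text{for }y\in[0,M].
\end{equation}
On $[1,1+\eta]$ this follows from $H\ge\lambda$, and on $[1+\eta,\lambda]$ it follows by checking the endpoints. Finally, set $y_1=\lambda^{-k}P_2(\xi_1)$.

\emph{Step 3: Escapes.} Part~(c) follows from the values of $H$ outside $[-M,M]$, together with $\lambda M-D\ge M$ and $\lambda M-d_\infty\le-\lambda M$.

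Say that the system \emph{escapes} if its state is in $\Top$, or is at most $-\omega_0/2$, or is at least $\theta$ in a round of age $0$. After an escape, it reaches $\Top\cup\Bot$ within $O(1)$ rounds. Indeed, a negative state $y$ is followed by one that is at most $\lambda\max\{y,-M\}$. In the last case, $d$ vanishes for $k$ rounds, so~\eqref{eq:growth} and $\mu^k\theta\ge M$ apply.

\emph{Step 4: Only legal moves avoid an escape.} A \emph{code} is the point $1+\eta$ or a point $P_b(\xi)$ with $\xi$ reachable in the program. A \emph{checkpoint} with code $\bar y$ is a round of age $0$ whose state is $\lambda^{-\nu}\bar y$ for an integer $\nu\in[k,n'+G]$. Round $1$ is a checkpoint. Call a round \emph{stale} if its age is at least $k$.

Fix a checkpoint and put $\omega=E(\bar y)$. Let \emph{position} $j$ be the round that comes $\nu+j$ rounds after it. Until the first stale round or entry into $\Top$, the state at position $j$ is
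\[
\lambda^j\bar y\quad\text{for }j\le0,\qquad\lambda^{j-1}(\lambda+\omega)\quad\text{for }j\ge1 .
\]
Without a stale round, it enters $\Top$ by position $O(1)$. So suppose the first stale round occurs before entry, at position $j$. Its age is exactly $k$. If $j<0$, the next state is at most $1+\eta-\lambda\le-\theta$, which is an escape. If $j\ge0$, the next state is $A_j(\omega)$.

\llm may now take further stale rounds before it trains. If one of them has a state in $\Top$, the system has escaped. If one has age at least $K$, the next state is in $\Bot$. If one has a state below $\lambda$, the next state is at most $\lambda^2-D\le-1/2$, again an escape. In all other cases the round applies $y\mapsto\lambda y-D$, whose fixed point is $ND=(N+1)A_N(\omega_0)$. After $i$ such rounds the state is therefore
\[
ND+\lambda^i\big(A_j(\omega)-ND\big)=\lambda^ig_{j,i}(\omega,\omega_0).
\]
If $(j,i)$ is not legal, this has absolute value at least $\lambda^i\theta$ by Lemma~\ref{lem:arith}. Hence the state leaves $[\lambda,M)$ after $O(1)$ such rounds, and training at a pair that is not legal produces an escape.

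We conclude that within $\nu+O(1)$ rounds, either the system escapes or \llm trains at a legal pair. In that training round, the state is
\begin{equation}\label{eq:moves}
\omega\quad\text{for the pair }(0,0),\qquad \lambda^{N+1}(\omega-\omega_0)\quad\text{for the pair }(N,1).
\end{equation}
Both moves are available. Since $\nu\ge k$, \llm can train in every round up to position $j-k$, and then next at position $j+i+1$. For the second move, \eqref{eq:D} ensures that the intermediate state $A_N(\omega)$ lies in $[\lambda,M)$. In both moves, ages are at most $k+1$ and all states before the last lie in $[0,3]$.

\emph{Step 5: Legal moves execute the program.} We apply~\eqref{eq:moves} to each type of code.
\begin{itemize}
\item Let $\bar y=P_2(\xi)$. The first move gives $\lambda^{-n}P_1(\xi)$. The second gives $\lambda^{N+1-n}(P_1(\xi)-2\eta/7)=\lambda^{-k}P_0(\xi)$. Both are checkpoints, so \llm chooses a bit.
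\item Let $\bar y=P_b(\xi)$ with $b\in\{0,1\}$. The first move gives a checkpoint with code $P_2(\varphi(\xi))$, or with code $1+\eta$ if the instruction is halt. The second is an escape, since $\omega\le\omega_0/2$.
\item Let $\bar y=1+\eta$. Then $\omega=\theta\ge2\omega_0$, so both moves give a state of at least $\theta$ at age $0$. Both are escapes.
\end{itemize}
Following an infinite run proves~(a). If every run halts within $S$ steps, every scheme escapes after at most $2S+1$ checkpoints. Each accounts for $O(n'+G)$ rounds, which proves~(b).
\end{proof}

\subsection{From the Simulation to a Market}

Choose rationals $z_0$, $a\in(0,1)$ and $\rho\in(0,1/30]$. Put $s=\rho/(\lambda M)$ and $d_\infty=1/s\ge2\lambda M$. Let $h:\mathbb R\to[0,2]$ be continuous, nondecreasing and piecewise rational, vanish near $-\infty$, and satisfy
\begin{equation}\label{eq:h}
h(z)=z_0-a+sH\Big(\frac{z-z_0}s\Big)
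\end{equation}
at all log-odds that the schemes under consideration visit. Define
\[
\beta=6,\qquad R^s(p)=\frac12-\frac{h(\logit p)}6,\qquad R^c(\gamma)=\frac12+\frac{a-s\,d(\gamma)}6,\qquad p_1=\sigma(z_0+sy_1).
\]
The utilities are weakly decreasing and lie in $[0,1]$. Assumption~\eqref{eq:assume} holds because $a-1<0<a$. The log-odds $z_t=\logit p_t$ satisfy $z_{t+1}=a-s\,d(\gamma_t)+h(z_t)$. Hence $z_t=z_0+sy_t$, where $y_t$ follows~\eqref{eq:system}. Moreover,
\begin{equation}\label{eq:market}
6w_t=p_t\big(a-s\,d(\gamma_t)\big)-(1-p_t)h(z_t),\qquad
\beta\Big|\frac{dR^s}{dp}\Big|=h'(z)\,(2+2\cosh z),
\end{equation}
where the second identity holds at $z=\logit p$ away from the breakpoints. We will also use that $y_t\le\lambda M$ in all rounds, and that $0\le H\le4$ on $[0,3]$.

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
\emph{Step 1: Parameters.} Let $\chi=\min\{1,\kappa-4\}$. Choose an integer $N\ge20/\chi$, let $M=100N$, and choose a rational $\rho\in[\sqrt\chi/40,\sqrt\chi/30]$. Put
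\[
z_0=\tfrac52\rho,\qquad a=\tfrac32\rho,\qquad r=1,\qquad c_m=\tfrac12+\tfrac\rho2,\qquad c_{train}=\tfrac\rho{100}.
\]
Define $h$ by~\eqref{eq:h} everywhere. It rises from $0$ to $2\rho$, and varies only within $[1.5\rho,3.5\rho]$. By~\eqref{eq:market} and the bound $\cosh z\le1+z^2$ for $|z|\le1$, the Lipschitz constant of $\beta R^s$ is at most
\[
\lambda^2(4+24.5\rho^2)\le(1+0.15\chi)(4+0.03\chi)<4+0.7\chi .
\]
So we can take a rational $L$ with $4+0.7\chi<6L\le4+\chi\le\kappa$.

\emph{Step 2: Payoffs in the three regions.} Put $\varepsilon_0=\rho/100$. By~\eqref{eq:m}, $\varepsilon_0\ge m(\kappa)/4000$. We use $s\le\rho/2000$ and the bounds $\frac12+\frac z4-\frac{z^3}{48}\le\sigma(z)\le\frac12+\frac z4$ for $z\ge0$.
\begin{itemize}
\item If $y_t\in[0,3]$ and $\gamma_t\le k+1$, then $p_t\ge\sigma(2.5\rho)\ge\frac12+0.62\rho$. So $v_t\ge0.11\rho$ and $6w_t\ge\frac12(1.5\rho-2s)-\frac12(\rho+4s)\ge0.24\rho$. Both $v_t$ and $w_t$ are at least $2\varepsilon_0$.
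\item If $y_t\in\Top$, then $h(z_t)=2\rho$ and $p_t\le\sigma(3.5\rho)\le0.53$. So $6w_t\le(3.5p_t-2)\rho\le-0.14\rho$, and $w_t\le-2\varepsilon_0$.
\item If $y_t\in\Bot$, then $p_t\le\sigma(1.5\rho)\le\frac12+0.375\rho$. So $v_t\le-2\varepsilon_0$.
\end{itemize}
If the program has an infinite run, Lemma~\ref{lem:sim}(a) therefore gives $\Via_T\ge2\varepsilon_0$ for every $T\le\infty$.

\emph{Step 3: Finite horizons.} Use the program of Lemma~\ref{lem:programs}(a). Let $T_0$ be the bound in Lemma~\ref{lem:sim}(b) for $S=\ell+1$, and set $K=T=\max\{k+2,\lceil2T_0/\varepsilon_0\rceil\}$. The instance has polynomial size, and age $K$ is never reached. If the Subset Sum instance is unsolvable, every scheme stays in $\Top$ from round $T_0$ on, or stays in $\Bot$ from then on. One of $V_T$ and $W_T$ is then at most
\[
\frac{T_0}T-2\varepsilon_0\Big(1-\frac{T_0}T\Big)\le-\varepsilon_0 .
\]
Thus $\Via_T\le-\varepsilon_0$, which proves NP-hardness.

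\emph{Step 4: The infinite horizon.} Use the program of Lemma~\ref{lem:programs}(b) with $K=k+2$. Only $p_1$ depends on the start value. If the program halts, Lemma~\ref{lem:sim}(b) and~(c) show that every scheme eventually stays in $\Top$ or eventually stays in $\Bot$. Hence $\Via_\infty\le-2\varepsilon_0$. Distinguishing the two cases would decide halting.
\end{proof}

\begin{remark}\label{rem:log}
In this market, let \llm train in every round. By~\eqref{eq:growth}, every $y_1>0$ leads to $\Top$, where $w_t\le-2\varepsilon_0$. Every $y_1<0$ leads to $y_t=-\lambda M$, where $6w_t=p_ta\ge0.75\rho$. So for each $\kappa>4$, arbitrarily close initial proportions can make the same scheme harmful or beneficial in the long run.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:mandate}]
Let $\psi(z)=z/(1+e^z)$. Its derivative has the sign of $1+e^z-ze^z$, so on $(0,\infty)$ it has a unique maximum, at a point $z^*\in(1.27,1.28)$. The same constant appears in~\cite[Theorem~5.1]{TB25}. Put $N=250$ and $\rho=1/50$. Choose rationals $z_0\in(1.27,1.28)$, close to $z^*$, and $a$ such that
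\[
\max\{\psi(z_0-\rho),\psi(z_0+\rho)\}<a<\psi(z_0).
\]
Then $a\in(0.27,0.28)$, and $z_0-a-\rho\in(0,1)$.

Define $h$ by~\eqref{eq:h} for $z\ge1/2$. Let it vanish for $z\le-1/2$, and interpolate linearly in between, where its slope is $z_0-a-\rho$. By~\eqref{eq:market}, the Lipschitz constant of $\beta R^s$ is at most
\[
\max\{2+2\cosh\tfrac12,\ \lambda^2(2+2\cosh1.3)\}<6 .
\]
Take $L=1$ and $\Delta=K=k+2$. The revenue parameters play no role. Under the mandate, $y_t\ge-\lambda M-2$ in all rounds. Hence $z_t>1/2$, and~\eqref{eq:h} applies throughout.

From one round after the system enters $\Top$ or $\Bot$, its state stays within $2$ of $\lambda M$ or $-\lambda M$, respectively. Let $M\to\infty$, so that $s\to0$. Then $z_t$ tends to $z_0+\rho$ in these $\Top$ rounds, to $z_0-\rho$ in these $\Bot$ rounds, and to $z_0$ when $y_t\in[0,3]$. In each case, if $z$ denotes the limit, then $h(z_t)\to z-a$ and $s\,d(\gamma_t)\to0$. By~\eqref{eq:market},
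\[
6w_t\to\sigma(z)a-(1-\sigma(z))(z-a)=a-\psi(z).
\]
The convergence is uniform over programs, schemes and rounds. We can therefore fix $M$ and $\varepsilon_1\in(0,1/2)$ so that $w_t\le-2\varepsilon_1$ when $y_t\in[0,3]$, and $w_t\ge2\varepsilon_1$ in the $\Top$ and $\Bot$ rounds above. This also fixes $k$ and $\Delta$.

If the program has an infinite run, Lemma~\ref{lem:sim}(a) gives $\Gua_T(\Delta)\le-2\varepsilon_1$ for every $T\le\infty$. If all runs halt within $S$ steps, parts~(b) and~(c) give $w_t\ge2\varepsilon_1$ for all $t>T_0$, under every scheme obeying $\Delta$. Since $w_t\ge-1$, we get $\Gua_T(\Delta)\ge\varepsilon_1$ for every $T\ge2T_0/\varepsilon_1$, including $T=\infty$. The two parts of Lemma~\ref{lem:programs} now give the two claims.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:strict}]
In the Subset Sum instances, $h$ is piecewise affine. Replace it by $z\mapsto\delta^{-1}\int_z^{z+\delta}h$, which is nondecreasing, piecewise quadratic, continuously differentiable and constant near $\pm\infty$. Then subtract $\delta p$ from $R^s(p)$ and add $\delta2^{-\gamma}$ to $R^c(\gamma)$. The new utilities have the required form and differ from the old ones by $O(\delta)$.

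The bounds on the Lipschitz constant in the two proofs above grow by $O(\delta)$. Both were strictly below $6L$, so the same $L$ works for small $\delta$. Assumption~\eqref{eq:assume} and the normalization also persist. By~\eqref{eq:tanh} and $\Lambda\le3/2$, which we may assume here, every proportion and payoff in the first $T$ rounds changes by $O(\delta T(3/2)^T)$ under every scheme. Taking $\delta$ to be a small enough constant multiple of $4^{-T}$ makes this less than half the gap, and requires only $O(T)$ bits.
\end{proof}

\end{document}
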